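# Spectral Sparsification by Regret Minimization Must Reweight

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how unequal the weights must be when a spectral sparsifier is built one vector at a time, as in the barrier method of Batson, Spielman and Srivastava [BSS14] and the regret minimization framework of Allen-Zhu, Liao and Orecchia [ALO15]. In the online game that both methods solve, the optimal number of equally weighted vectors is $(4+o(1))\,n\ln n/\varepsilon^2$. If the weights may differ by a factor $W$, the optimum is $\Theta\big(\frac{n}{\varepsilon^2}(1+\frac{\log n}{W})\big)$. The twice-Ramanujan size is asymptotically attainable if and only if $W/\log n\to\infty$.

Thus no choice of regularizer, by itself, removes the logarithm of matrix multiplicative updates. Our lower bound comes from an adversary that runs its own regularized-leader algorithm. Our upper bound uses a regularizer that mixes entropy with the Schatten-$1/2$ quasi-norm.

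# 1 Introduction

Spectral sparsification replaces a long sum of rank-one matrices by a short one with nearly the same quadratic form. Call a finite set of unit vectors $v_e\in\mathbb R^n$ *isotropic* if $\sum_e w_ev_ev_e^\top=I$ for some $w_e\ge0$. The task is to select a few of these vectors, with weights $s_k>0$, so that $A=\sum_k s_kv_{e_k}v_{e_k}^\top$ satisfies

$$0<\lambda_{\max}(A)\le(1+\varepsilon)\lambda_{\min}(A).\tag{1.1}$$

Independent sampling achieves this with $O(n\log n/\varepsilon^2)$ vectors of equal weight [SS11]. Batson, Spielman and Srivastava [BSS14] need only $(16+o(1))n/\varepsilon^2$ vectors, of varying weights. Allen-Zhu, Liao and Orecchia [ALO15] explain the improvement as a change of regularizer, from entropy to $\ell_{1-1/q}$.

Their paper makes a second change as well. Its warm-up controls $\lambda_{\max}$ alone, using $O(n/\varepsilon^2)$ vectors of *equal* weight. Its two-sided algorithm gives $v$ the weight $(v^\top Yv)^{-1/q}$, where $Y$ is a current density matrix, and the analysis confines these weights only to a range polynomial in $n$. We ask how far this range can be narrowed. Existence is not the obstacle, because the solution of the Kadison–Singer problem yields equal-weight sparsifiers of size $O(n/\varepsilon^2)$ [MSS15, FY19].

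We use the online game of Srivastava and Trevisan [ST18], which all three methods above solve. Initially $A=0$. In each round an adversary offers an isotropic set. The player takes a vector $v$ from it, chooses a weight $s>0$, and adds $svv^\top$ to $A$. The player may stop at any time, and wins if (1.1) holds.

Let $T(n,\varepsilon,W)$ be the least number of rounds in which the player can force a win with no weight exceeding $W$ times another. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge n^{-1/2}$.

**Theorem 1.** *Let $\omega=4\ln n/W$. Uniformly in $W\ge1$,*

$$(1-o(1))\max\Big\{\omega,\ 16+\frac\omega2\Big\}\ \le\ \frac{\varepsilon^2}{n}\,T(n,\varepsilon,W)\ \le\ (1+o(1))\big(16^{1/3}+\omega^{1/3}\big)^3 .$$

The two bounds are always within a factor $6+o(1)$. They have the following consequences.

- If $W=o(\log n)$, the optimum is $(4+o(1))\,n\ln n/(W\varepsilon^2)$. With equal weights, the best strategy saves exactly a factor of two over the matrix Chernoff bound.
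- Size $O(n/\varepsilon^2)$ is attainable if and only if $W=\Omega(\log n)$.
- Size $(16+o(1))n/\varepsilon^2$ is attainable if and only if $W/\log n\to\infty$.

We do not determine the leading constant when $W=\Theta(\log n)$.

The obstruction behind Theorem 1 is that some weights must be very small. This holds however many rounds are played and however large the other weights are.

**Theorem 2.** *Fix $\delta\in(0,1)$. If $n$ is large enough and $\varepsilon\ge n^{-1/2}$ is small enough, there is an adversary against which every winning play contains a weight smaller than*

$$(1+\delta)\frac{\varepsilon^2}{4\ln n}\,\lambda_{\min}(A).$$

The case $W=1$ of Theorem 1 shows that the constant $4$ is optimal. Our adversaries are deterministic, so both theorems also apply to randomized players.

Section 3 introduces the adversary's regularizer, and Section 4 gives a simple lower bound for graphs. Section 5 proves Theorem 2 and the lower bound of Theorem 1. Section 6 proves the upper bound.

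### 1.1 Regularizers on Both Sides of the Game

**The Adversary.** Split the coordinates into a set $H$, to be made heavy, and a set $L$, to be kept light. The adversary maintains regularized leaders $X$ on $H$ and $Y$ on $L$. Up to a small correction, it offers the directions $\sqrt{Y_j}\,\mathbf e_i\pm\sqrt{X_i}\,\mathbf e_j$. These are isotropic, and each of them raises the soft maximum on $H$ and the soft minimum on $L$ equally to first order. The second-order term, which a regret analysis treats as an error, then drives the two apart.

**The Player.** Adding two regularizers gives a potential that obeys the one-step bounds of both. We use the barrier bound whenever it permits a large enough weight. Otherwise we round the weight up and use the entropy bound. The factor of two is saved because a unit vector must divide its mass between the upper and lower halves of the spectrum.

**Previous Work.** The closest result is that of Srivastava and Trevisan [ST18], who showed that [BSS14] is optimal in the online game when weights are unrestricted. It is the source of the term $16$ in our lower bound; see Table 1. Polynomial-time algorithms for Kadison–Singer are now known [EJ26, Kat26]. They move a fractional signing of the entire input, and so lie outside the game. The online sparsification of a stream [GKP+26] is also a different problem.

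| Paper | Bound | Rounds, in units of $n/\varepsilon^2$ | Weight ratio |
|---|---|---|---|
| [SS11] with matrix Chernoff | upper | $8\ln n$ | $1$ |
| [BSS14] | upper | $16$ | unrestricted |
| [ALO15, Theorem F.5] | upper | $8q^2/(q-1)$ | $O(n^{1/q}/\varepsilon)$ |
| [ST18] | lower | $16$ | unrestricted |
| **[this paper]** | both | $4\ln n/W$ | $W=o(\log n)$ |
| **[this paper]** | both | $16$ | iff $W/\log n\to\infty$ |

Table 1: Leading terms in the online game.

Several ingredients have precedents. Offering moves that are neutral to first order goes back to balancing games [Spe77]. The halving argument of Section 4 follows online load balancing [ANR95]. Root-logarithmic regularizers were used for regret upper bounds in [NBC+21], and sums of an entropy and a barrier were used for bandits in [BCL18]. Lee and Sun [LS17] combined exponentials with barriers in a different way to obtain fast sparsification.

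### 1.2 Extensions

**A Fixed Input.** In [ALO15] the input does not change between rounds. The algorithm forms two density matrices $X,Y$ and accepts an arbitrary input vector with $v^\top Xv\le v^\top Yv$. Every isotropic subset of the input contains such a vector. Corollary 5.2 shows that the adversary of Theorem 2 needs only subsets of one input of polynomial size.

Theorem 2 therefore applies to any rule for choosing $X$, $Y$ and the weights, under two conditions. The rule must succeed for every acceptable vector, and it must not revise earlier weights except by a common rescaling. We make no claim about algorithms that search a fixed input for especially good vectors.

**Graphs.** The fast implementation in [ALO15, Appendix F] relaxes its acceptance test by a factor of at least $1+\varepsilon_1$. On the complete graph, every spanning subgraph whose nontrivial Laplacian eigenvalues are within a factor $1+\varepsilon_1$ then contains an acceptable edge. For fixed $\varepsilon_1$ there are such subgraphs of constant degree [Fri08]. Theorem 4.1 shows that, for fixed $\varepsilon$ and $\varepsilon_1$, this forces $\Omega(n\log n/W)$ rounds even on the complete graph.

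# 2 Preliminaries

We write $X\bullet Y=\mathrm{Tr}(XY)$, $\Delta_N$ for the probability simplex, and $\Delta_{n\times n}$ for the PSD matrices of trace one. The *spread* of $A$ is $\mathrm{spr}(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. The *load* of a unit vector $u$ is $u^\top Au$. Any two loads differ by at most the spread.

The adversary may split $\mathbb R^n$ into orthogonal subspaces and run a separate strategy in each. The union of the offers is isotropic, and a pick in one subspace changes no load in another. On any subspace that we do not mention, the adversary offers a fixed orthonormal basis.

We need two known facts in slightly adapted forms. Appendix A proves both.

**Lemma 2.1** (barrier step, after [BSS14]). *Let $G,G'\succ0$ have trace $\phi$, and let $t_+,t_->0$ satisfy $1/t_++\phi=1/t_--\phi$. There is a symmetric $Z$ with $\mathrm{Tr}Z\le0$ and the following property. For every unit $v$ with $v^\top Zv\le0$, there is $s_0>0$ such that*

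$$G^{-1}+t_+I-s_0vv^\top\qquad\text{and}\qquad G'^{-1}-t_-I+s_0vv^\top$$

*are positive definite and have inverses of trace at most $\phi$.*

**Lemma 2.2** (flat adversary, after [ST18]). *In dimension $k$ there is an adversary such that, after any number $t\ge k$ of rounds,*

$$\mathrm{spr}(A)\ge\big(4-O(k^{-1/2})\big)\sqrt{k/t}\cdot\mathrm{Tr}A/k .$$

# 3 A Regularizer for the Adversary

For $u\in(0,1]$ let

$$f(u)=\sqrt{1+2\ln(1/u)},\qquad \psi(u)=\int_0^uf .$$

The function $f$ is decreasing and at least $1$. We have $\psi''(u)=-1/(uf(u))$ and $(uf)'=f-1/f$. Hence $uf(u)$ is nondecreasing, and

$$uf(u)\le1,\qquad uf(u)^2\le2,\qquad uf(u)\le\psi(u)\le u(f(u)+1).\tag{3.1}$$

For $X\in\Delta_N$ put $R(X)=\sum_i\psi(X_i)$. This is nonnegative and concave. Its maximum, attained at the uniform vector, is $R_N=\sqrt{2\ln N}+O(1)$. Define

$$\Psi(x,\beta)=\max_{X\in\Delta_N}\big\{\langle x,X\rangle+\beta R(X)\big\}.$$

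As a maximum of linear functions, $\Psi$ is jointly convex in $(x,\beta)\in\mathbb R^N\times\mathbb R$. For $\beta>0$ the maximizer has positive entries, because $\psi'(0+)=\infty$. It satisfies

$$x_i+\beta f(X_i)\ \text{ is the same for all } i.\tag{3.2}$$

A regret analysis bounds the curvature of $\Psi$ from above. The adversary needs a bound from below.

**Lemma 3.1.** *Let $X$ be the maximizer for $(x,\beta)$, where $\beta>0$. Put $f_i=f(X_i)$ and $\bar f=\sum_iX_if_i$, and let $M\ge\max_if_i$. If $\eta=|z|M/\beta\le1/2$ and $b\ge0$, then for every $i$,*

$$\Psi(x+z\mathbf e_i,\beta-b)-\Psi(x,\beta)\ \ge\ zX_i+\frac{z^2X_i}{2\beta}\,(f_i-6-2\eta M)-b\,(\bar f+1+\eta M).$$

The proof is a Taylor expansion and appears in Appendix B.

# 4 Warm-Up: The Complete Graph

This section shows in the simplest setting how tying light coordinates to heavy ones forces small weights. In each round the adversary offers a relabelled copy of a fixed graph $\Gamma$. The player takes one of its edges with a positive weight.

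**Theorem 4.1.** *Let $n$ be large, let $n^{-1/2}\le\varepsilon\le1$, and let $\Gamma$ be a $D$-regular graph on $n$ vertices with $1\le D\le n^{1/20}$. The adversary can ensure the following. If all weighted degrees lie in $[d,(1+\varepsilon)d]$ for some $d>0$, then some weight is below $9\varepsilon d\ln(2D)/\ln n$.*

A $(1+\varepsilon)$-sparsifier of the complete graph satisfies this degree condition, and its weights sum to at least $nd/2$. With weight ratio $W$, it therefore takes at least $n\ln n/(18\,\varepsilon W\ln 2D)$ rounds.

*Proof.* Let $\sigma=9\varepsilon\ln(2D)/\ln n$. Suppose the degree condition is reached with all weights at least $\sigma d$. If the first weight is $s_1$, then $s_1/2\le d\le s_1/\sigma$. So after one round the adversary can list $J=O(\sqrt n\ln n)$ guesses $S$, one of which satisfies $S\le d<(1+\varepsilon)S$.

Let $N=\lfloor n^{2/5}\rfloor$ and $r=\lfloor\ln N/\ln2D\rfloor\ge\ln n/(4\ln 2D)$. Give each guess $S$ its own group of $2N+1$ untouched vertices. Wait until at least $N$ of them have degree at least $S$. A round changes two degrees, so at least $N$ still have degree below $S$.

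Now run stages $i=0,\dots,r-1$ in this group. Stage $i$ begins with two sets:

- $H_i$, consisting of $(2D)^{r-i}$ vertices of degree at least $S+i\sigma d$;
- $L_i$, consisting of $|H_i|/D$ vertices of degree below $S$.

The adversary labels $\Gamma$ so that the neighborhoods of the vertices in $L_i$ form a fixed partition of $H_i$. The stage ends when half of $L_i$ has received an edge. At that point $|L_i|/2=(2D)^{r-i-1}$ distinct vertices of $H_i$ have each gained at least $\sigma d$, and we take them as $H_{i+1}$. If another stage remains, we take $L_{i+1}$ from the untouched half of $L_i$.

All groups can be served by one labelling. Indeed, $\Gamma$ has at least $n/(D^2+1)\ge JN/D$ vertices at pairwise distance at least three, and their stars are disjoint.

For the correct guess every stage must end, since all degrees reach $S$. Hence $S+r\sigma d\le(1+\varepsilon)d$, which gives $r\sigma\le2\varepsilon$. But $r\sigma\ge9\varepsilon/4$. □

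# 5 Lower Bounds

The warm-up produces a gap proportional to the smallest weight. With general unit vectors, the adversary can produce a gap proportional to its square root.

**Lemma 5.1.** *For every $\delta\in(0,1)$ there are $N_0,\eta_0>0$ with the following property. Let $(u_i)_{i\in H\cup L}$ be $2N$ orthonormal vectors, with $|H|=|L|=N\ge N_0$. Suppose the average load in $H$ currently exceeds the average load in $L$ by $g_0\ge0$. Let $\sigma,\tau,g>0$ satisfy*

$$g\le\eta_0\tau\qquad\text{and}\qquad g_0+2\sqrt{\sigma\tau\ln N}\ge(1+\delta)g .$$

*Then the adversary can play on the span of these vectors so that the following holds at every later time. If all weights since the start have been at least $\sigma$, and the smallest load in $L$ has grown by at least $\tau$, then $\mathrm{spr}(A)>g$.*

*Proof.* Rescale so that $\tau=1$, and let $x_i$ be the load of $u_i$. In this proof, implied constants depend only on $\delta$, and $o(1)$ refers to $N_0\to\infty$ and $\eta_0\to0$.

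If two loads $x_i,x_j$ ever differ by more than $g$, the adversary from then on offers $(u_i\pm u_j)/\sqrt2$ and the remaining basis vectors. This preserves $x_i-x_j$ forever. So it suffices to reach a contradiction from a play in which

- all loads stay within $g$ of each other,
- all weights are at least $\sigma$, and
- $\min_{j\in L}x_j$ grows by at least $1$.

In particular $g_0\le g$. By decreasing $\sigma$ at the outset, we may assume

$$\gamma:=2\sqrt{\sigma\ln N}=(1+\delta)g-g_0\in[\delta g,2g].$$

Every weight $s$ is at most $4g$. Indeed, each vector offered below raises some load by at least $s/2$ and leaves another unchanged.

**The strategy.** Let $\delta'=\delta/8$. The adversary keeps a parameter $\beta$, initially $\beta_0=(1-\delta')\sqrt{\sigma/2}$. It is *active* while $\beta\ge\beta_1:=\delta'\sqrt{\sigma/2}$, and afterwards it offers the basis $(u_i)$. Its potential is

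$$\Phi=\Psi(x_H,\beta)+\Psi(-x_L,\beta).$$

Let $X$ and $Y$ be the two maximizers. For $i\in H$ and $j\in L$ write $f_i=f(X_i)$ and $f_j=f(Y_j)$. Let $\bar f_H$ and $\bar f_L$ be their means under $X$ and $Y$, and put $\kappa=\sigma/(4\beta)$. Each of $X,Y$ has an entry at least $1/N$. So while the adversary is active, (3.2) gives

$$f_i,f_j\le M:=f(1/N)+g/\beta_1=\Theta(\sqrt{\ln N}),\qquad \kappa M=\Theta(g).\tag{5.1}$$

Consequently

$$\widetilde X_i=X_i\big(1+\kappa(f_i-\bar f_H)\big),\qquad \widetilde Y_j=Y_j\big(1-\kappa(f_j-\bar f_L)\big)$$

are positive probability vectors. For each $(i,j)\in H\times L$ the adversary offers

$$\sqrt p\,u_i\pm\sqrt{1-p}\,u_j,\qquad p=\frac{\widetilde Y_j}{\widetilde X_i+\widetilde Y_j}.$$

With coefficients $(\widetilde X_i+\widetilde Y_j)/2$, their outer products sum to $\sum_{i,j}(\widetilde Y_ju_iu_i^\top+\widetilde X_iu_ju_j^\top)$, which is the identity on the span. The offer is therefore legal.

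Suppose the player takes one of these vectors with weight $s$. Then $x_i$ grows by $sp$ and $x_j$ by $s(1-p)$. The adversary sets $a=p\widetilde X_i=(1-p)\widetilde Y_j\le1$ and lowers $\beta$ by $sa\kappa$. The analysis uses $p$ only through the relations

$$pX_i=a\big(1-\kappa(f_i-\bar f_H)+O(g^2)\big),\qquad (1-p)Y_j=a\big(1+\kappa(f_j-\bar f_L)+O(g^2)\big).\tag{5.2}$$

**The potential barely decreases.** We claim that each active round satisfies

$$\Delta\Phi\ge-sa\kappa\cdot O(1+gM).\tag{5.3}$$

By joint convexity, $\Delta\Phi/s$ is nondecreasing in $s$. So we may take $s=\sigma$. Put $b=\sigma a\kappa$. Apply Lemma 3.1 with $z=\sigma p$ on $H$ and with $z=-\sigma(1-p)$ on $L$. In both cases $\eta\le4\kappa M=O(g)$.

We add the two bounds term by term, using (5.1), (5.2) and $\sigma/(2\beta)=2\kappa$. Up to errors $b\cdot O(1+gM)$,

- the first-order terms contribute $b\,(\bar f_H+\bar f_L-f_i-f_j)$;
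- the second-order terms contribute $b\,(2pf_i+2(1-p)f_j)$;
- the decrease of $\beta$ contributes $-b\,(\bar f_H+\bar f_L)$.

The total is $b\,(2p-1)(f_i-f_j)$. By (5.2),

$$2p-1=\frac{Y_j-X_i}{X_i+Y_j}+O(g).$$

Since $f$ is decreasing, $(Y_j-X_i)(f(X_i)-f(Y_j))\ge0$. This proves (5.3).

**The parameter runs out.** A round lowers $\beta$ by $sa\kappa\le4g\kappa=O(g)\beta$. Thus $\beta$ stays positive, and $\beta^2$ falls by $(1-O(g))\,sa\sigma/2$. Summing over the active rounds gives

$$\sum sa\le(1-\delta')^2+O(g).$$

Now consider the soft minimum

$$-\Psi(-x_L,\beta)=\min_{Y'\in\Delta_N}\{\langle x_L,Y'\rangle-\beta R(Y')\}.$$

It is within $\beta R_N=O(g)$ of $\min_Lx_j$. Testing with the old minimizer $Y$ shows that one round raises it by at most

$$s(1-p)Y_j+sa\kappa R(Y)=sa\,(1+O(g)).$$

Over all active rounds, $\min_Lx_j$ therefore grows by at most $(1-\delta')^2+O(g)<1$. So our play contains a first moment at which $\beta<\beta_1$.

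**Conclusion.** Note that $2\sqrt{\sigma/2}\,R_N=(1+o(1))\gamma$. At the start, uniform $X$ and $Y$ give

$$\Phi\ge g_0+2\beta_0R_N\ge g_0+(1-\delta'-o(1))\gamma .$$

At the first moment with $\beta<\beta_1$,

$$\Phi\le g+2\beta_1R_N\le g+(\delta'+o(1))\gamma .$$

By (5.3), the loss in between is at most $\beta_0\cdot O(1+gM)=o(\gamma)$. Hence

$$g\ge g_0+\gamma-(2\delta'+o(1))\gamma\ge(1+\delta/2-o(1))\,g,$$

which is a contradiction. □

The player may stop at any scale, so the adversary runs Lemma 5.1 for several scales in parallel.

*Proof of Theorem 2.* Put $\sigma=(1+\delta)\varepsilon^2/(4\ln n)$ and $\delta_1=\delta/10$. Suppose the player wins with every weight at least $\sigma\lambda$, where $\lambda$ is the final value of $\lambda_{\min}(A)$.

In the first round offer the standard basis, and let $s_1$ be the weight chosen. Then $s_1/2\le\lambda\le s_1/\sigma$. Let $S_m=(1+\delta_1)^{m-1}s_1/2$. For a suitable $J=O_\delta(\ln n)$, some $m\le J$ satisfies $S_m\le\lambda<S_{m+1}$.

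Give each $m\le J$ its own $2N$ untouched coordinates, where $N=\lfloor(n-1)/(2J)\rfloor$. On them run Lemma 5.1 with accuracy $\delta_1$, with $g_0=0$, and with $(\sigma S_m,\ S_m,\ \varepsilon S_{m+1})$ in place of $(\sigma,\tau,g)$. The hypotheses hold because $\varepsilon$ is small, $\ln N=(1-o(1))\ln n$, and $(1+\delta_1)^4<1+\delta$.

For the correct $m$, every load ends at least $S_m$. So $\mathrm{spr}(A)>\varepsilon S_{m+1}>\varepsilon\lambda$, contradicting (1.1). □

**Corollary 5.2.** *The adversary of Theorem 2 can draw all its offers from one isotropic set of $O_\delta(n^2\ln n/\varepsilon^2)$ vectors, each with at most two nonzero entries.*

*Proof.* By (5.1), all entries of $X$ and $Y$ are at least $e^{-M^2/2}\ge n^{-O_\delta(1)}$. So the odds $p/(1-p)$ lie between $n^{-O_\delta(1)}$ and $n^{O_\delta(1)}$. Replace each $p$ by the two neighboring values whose odds are integer powers of $1+\varepsilon^2$, and offer both, keeping $a$ unchanged.

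The offer remains isotropic because $p$ is a convex combination of the two values. The relations (5.2) remain true because $g\ge\varepsilon$ after rescaling. The only other offers are standard basis vectors and vectors with odds $1$. □

For Theorem 1 we let the flat adversary open a gap first, and then widen it with Lemma 5.1.

*Proof of the lower bound in Theorem 1.* Let $T=T(n,\varepsilon,W)$. A win takes at least $n$ rounds, so Lemma 2.2 with $k=n$ gives $T\ge(16-o(1))n/\varepsilon^2$. This settles the case $W\ge n$. The claim is also trivial if $T>n^3$.

Otherwise put $\sigma=n/(TW)\ge n^{-3}$. In a winning play with final smallest eigenvalue $\lambda$, every weight is at least $\mathrm{Tr}A/(TW)\ge\sigma\lambda$. Fix a small $\delta>0$ and any $\tau\in[\delta,1-\delta]$. We show that the adversary prevents such a play if

$$4(1-\tau)\sqrt{n/T}+2\sqrt{\tau\sigma\ln n}\ \ge\ (1+K\delta)\,\varepsilon,\tag{5.4}$$

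where $K$ is a large absolute constant.

**Cells.** Play the first round as in Theorem 2, obtaining guesses $S_m=(1+\delta)^{m-1}s_1/2$ for $m\le J=O_\delta(\ln n)$. From the untouched coordinates form $C=\lfloor(n-1)/k\rfloor$ cells of dimension $k=\lceil\delta^{-2}\rceil$. Put $N=\lfloor\delta C/(J+1)\rfloor$, so that $\ln N=(1-o(1))\ln n$.

All cells start *fresh*, and each fresh cell runs the adversary of Lemma 2.2. A fresh cell is *$m$-low* if the smallest eigenvalue of $A$ on it is below $(1-\tau)S_m$.

**Launches.** For $m=1,\dots,J$ in turn, wait until exactly $(J-m+1)N$ fresh cells are $m$-low. At that moment $C-JN$ fresh cells are not $m$-low. Select the $N-1$ of these with the fewest picks, together with one $m$-low cell. The selected cells cease to be fresh.

No threshold is skipped. A round lowers the count by at most one, and after launch $m$ at least $(J-m)N$ fresh cells are $(m+1)$-low.

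Each of the first $N-1$ selected cells has received at most $T/((1-\delta)C)$ picks. It has received at least $k$, because $A$ is nonsingular on it. By Lemma 2.2 its spread is at least $(4-O(\delta))(1-\tau)S_m\sqrt{n/T}$.

From each selected cell, put a top eigenvector into $H$ and an orthogonal bottom eigenvector into $L$. Then

$$g_0\ge(4-O(\delta))(1-\tau)S_m\sqrt{n/T},$$

and the smallest load in $L$ is below $(1-\tau)S_m$. Run Lemma 5.1 with $(\sigma S_m,\ \tau S_m,\ \varepsilon S_{m+1})$ in place of $(\sigma,\tau,g)$. Its hypotheses follow from (5.4) and $\varepsilon\to0$.

**Conclusion.** Take $m$ with $S_m\le\lambda<S_{m+1}$. At the end no cell is $m'$-low for any $m'\le m$, so launch $m$ took place. Its smallest load in $L$ has since grown by at least $\tau S_m$. Thus $\mathrm{spr}(A)>\varepsilon\lambda$, and the player has not won.

So (5.4) fails for every $\tau\in[\delta,1-\delta]$. Moving an arbitrary $\tau\in[0,1]$ into this interval multiplies the left side of (5.4) by at least $1-\delta$. Since $4\sigma\ln n=\omega n/T$, we obtain

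$$\varepsilon\sqrt{T/n}\ \ge\ (1-O(\delta))\max_{0\le\tau\le1}\big\{4(1-\tau)+\sqrt{\tau\omega}\big\}.$$

The maximum is $4+\omega/16$ for $\omega\le64$, and $\sqrt\omega$ for $\omega\ge64$. In both cases its square is at least $\max\{\omega,16+\omega/2\}$. Finally let $\delta\to0$. □

# 6 A Matching Strategy

**Theorem 6.1.** *Suppose that $\rho$, $\sigma\ln n$ and $\sigma/\rho$ are positive and tend to zero. For every $W\ge1$, using weights in $[\sigma,W\sigma]$, the player can reach*

$$\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\le1+(1+o(1))\big(4\sqrt\rho+2\sqrt{\sigma\ln n}\big)$$

*within $(1+o(1))\,n\big(\frac1\rho+\frac1{W\sigma}\big)$ rounds.*

Put $\phi=n/\sqrt\rho$ and $\theta=2\sqrt{\ln n/\sigma}$. Define

$$U^+(A)=\max_{X\in\Delta_{n\times n}}\Big\{A\bullet X+\frac1\phi\big(\mathrm{Tr}X^{1/2}\big)^2-\frac1\theta X\bullet\ln X\Big\},\qquad U^-(A)=-U^+(-A).$$

Then $U^+$ is convex, $U^-$ is concave, and both are monotone in the PSD order. Moreover,

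$$U^-(A)\le\lambda_{\min}(A)\le\lambda_{\max}(A)\le U^+(A),\qquad U^+(0)=-U^-(0)=u_0:=\sqrt\rho+\tfrac12\sqrt{\sigma\ln n}.$$

**Lemma 6.2.** *Let $X$ attain $U^+(A)$, and put $G=\phi X^{1/2}/\mathrm{Tr}X^{1/2}$. Then $X\succ0$, and $X$ is obtained by applying an increasing function to the eigenvalues of $A$. For every symmetric $F$, the increment $\Delta=U^+(A+F)-U^+(A)$ satisfies:*

*(a) $\Delta\ge X\bullet F$;*

*(b) $\Delta\le t$, whenever $P=G^{-1}+tI-F\succ0$ and $\mathrm{Tr}P^{-1}\le\phi$;*

*(c) $\Delta\le\frac1\theta\ln\mathrm{Tr}\,e^{\ln X+\theta F}$.*

*Proof.* Entropy has infinite slope at the boundary, so $X\succ0$. Stationarity gives

$$A=U^+(A)\,I-G^{-1}+\tfrac1\theta\ln X,$$

where the multiplier is identified by taking the inner product with $X$. The right side is a strictly increasing function of $X$, which proves the first assertion. Part (a) follows by testing with $X$.

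For $X'\in\Delta_{n\times n}$, the objective defining $U^+(A+F)$ exceeds $U^+(A)$ by

$$F\bullet X'+\Big[\tfrac1\phi(\mathrm{Tr}X'^{1/2})^2-G^{-1}\bullet X'\Big]-\tfrac1\theta X'\bullet(\ln X'-\ln X).$$

Cauchy–Schwarz gives $(\mathrm{Tr}X'^{1/2})^2\le\mathrm{Tr}P^{-1}\cdot P\bullet X'$ for every $P\succ0$. Together with the nonnegativity of relative entropy, this proves (b). Taking $P=G^{-1}$ shows that the bracket is nonpositive. The Gibbs variational principle then proves (c). □

Let $Y$ and $G'$ be the corresponding matrices for $-A$. Then $X$ and $Y$ commute, and their eigenvalues are oppositely ordered. The next lemma uses this to bound their two second-order terms together. Its proof is in Appendix C.

**Lemma 6.3.** *Let $X,Y\succ0$ be commuting density matrices with oppositely ordered eigenvalues. Let $v$ be a unit vector with $v^\top Xv,\ v^\top Yv\le\bar a$, where $\bar a>2/n$. There are $Q_X,Q_Y\in[0,\bar a]$ with*

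$$Q_X+Q_Y\le\bar a\Big(1+\frac{6}{\ln(n\bar a/2)}\Big)$$

*such that, for $V\in\{X,Y\}$ and $|z|\le1$,*

$$\mathrm{Tr}\,e^{\ln V+zvv^\top}\le1+z\,v^\top Vv+\tfrac{z^2}2Q_V+|z|^3\bar a .$$

*Proof of Theorem 6.1.* Put $t_-=\rho/n$ and $t_+=(1+r)t_-$, where $1+r=1/(1-2\sqrt\rho)$. These satisfy the hypothesis of Lemma 2.1.

In each round, apply that lemma to $G$ and $G'$. Since $\mathrm{Tr}Z\le0$ and the offer is isotropic, some offered $v$ has $v^\top Zv\le0$. Take any such $v$, with its $s_0$, and let $s$ be the point of $[\sigma,W\sigma]$ closest to $s_0$. Stop as soon as $U^-(A)\ge1$.

By Lemma 6.2(b), the weight $s_0$ would give $\Delta U^+\le t_+$ and $\Delta U^-\ge t_-$. We claim that the actual weight gives

$$\Delta U^+\le(1+r')\,\Delta U^-,\qquad r'=(1+o(1))\big(2\sqrt\rho+\sqrt{\sigma\ln n}\big).\tag{6.1}$$

**The case $s\le s_0$.** Convexity gives $\Delta U^+\le(s/s_0)t_+$, and concavity gives $\Delta U^-\ge(s/s_0)t_-$. This implies (6.1).

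**The case $s=\sigma>s_0$.** Put $a=v^\top Yv$ and $\bar a=(1+r)a$. Lemma 6.2(a), applied with weight $s_0$, gives $s_0\,v^\top Xv\le t_+$ and $s_0a\ge t_-$. Hence $v^\top Xv\le\bar a$ and $n\bar a\ge\rho/\sigma\to\infty$.

Let $z=\theta\sigma=2\sqrt{\sigma\ln n}$. Lemma 6.2(c) and Lemma 6.3 give

$$\Delta U^+\le\sigma\big(\bar a+\tfrac z2Q_X+z^2\bar a\big),\qquad \Delta U^-\ge\sigma\big(a-\tfrac z2Q_Y-z^2\bar a\big).$$

Therefore $\Delta U^-\ge(1-o(1))\sigma a$ and $\Delta U^+-\Delta U^-\le\sigma a\,\big(r+(1+o(1))z/2\big)$. This proves (6.1).

**The condition number.** Summing (6.1) shows that at all times

$$U^+-U^-\le2u_0+r'(U^-+u_0).\tag{6.2}$$

At the end $U^-\ge1$, so $U^+/U^-\le1+2u_0+r'(1+u_0)$. This is the claimed bound.

**The number of rounds.** Before the last round $U^-<1$, so (6.2) gives $\mathrm{Tr}A\le nU^+\le(1+o(1))n$. A round with $s<s_0$ adds $W\sigma$ to the trace. A round with $s\ge s_0$ raises $U^-$ by at least $\rho/n$, by monotonicity. Adding the two resulting counts completes the proof. □

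*Proof of the upper bound in Theorem 1.* Fix $\delta>0$, and put $\varepsilon'=(1-\delta)\varepsilon$ and $\alpha=16^{1/3}/(16^{1/3}+\omega^{1/3})$. Choose $\rho$ and $\sigma$ by

$$4\sqrt\rho=\alpha\varepsilon',\qquad 2\sqrt{\sigma\ln n}=(1-\alpha)\varepsilon'.$$

Since $\omega\le4\ln n$, we have $\rho/\sigma=\frac{\ln n}4(16/\omega)^{2/3}\ge(\frac{\ln n}4)^{1/3}$. So Theorem 6.1 applies uniformly in $W$. The player wins within

$$(1+o(1))\frac n{\varepsilon'^2}\Big(\frac{16}{\alpha^2}+\frac\omega{(1-\alpha)^2}\Big)=(1+o(1))\frac n{\varepsilon'^2}\big(16^{1/3}+\omega^{1/3}\big)^3$$

rounds. Finally let $\delta\to0$. □

# Appendix

**Appendix roadmap.**

- Appendix A proves the two lemmas adapted from [BSS14] and [ST18].
- Appendix B proves the curvature bound used by the adversary.
- Appendix C proves the curvature bound used by the player.

## A Missing Proofs in Section 2

*Proof of Lemma 2.1.* Put $G_+=(G^{-1}+t_+I)^{-1}$ and $G_-=(G'^{-1}-t_-I)^{-1}$. The latter is positive definite because $t_-\phi<1$. Define

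$$B_+=\frac{G_+^2}{\phi-\mathrm{Tr}G_+}+G_+,\qquad B_-=\frac{G_-^2}{\mathrm{Tr}G_--\phi}-G_-,\qquad Z=B_+-B_-.$$

Since $\phi-\mathrm{Tr}G_+=t_+\mathrm{Tr}(GG_+)\ge t_+\mathrm{Tr}G_+^2$, we have $\mathrm{Tr}B_+\le1/t_++\phi$.

Let $c=\mathrm{Tr}(G'G_-)$. The identity $G_-=G'+t_-G'G_-$ gives $\mathrm{Tr}G_-=\phi+t_-c$. With Cauchy–Schwarz it also gives $\mathrm{Tr}G_-^2=c+t_-\mathrm{Tr}(G'G_-^2)\ge c+t_-c^2/\phi$. Hence

$$\mathrm{Tr}B_-\ge1/t_-+c/\phi-\phi-t_-c\ge1/t_--\phi,$$

and $\mathrm{Tr}Z\le0$.

Given $v$ with $v^\top Zv\le0$, set $1/s_0=v^\top B_+v\le v^\top B_-v$. Then $s_0v^\top G_+v<1$, so both matrices in the statement are positive definite. By the Sherman–Morrison formula, their inverses have traces

$$\mathrm{Tr}G_++\frac{v^\top G_+^2v}{1/s_0-v^\top G_+v}\qquad\text{and}\qquad\mathrm{Tr}G_--\frac{v^\top G_-^2v}{1/s_0+v^\top G_-v}.$$

Both are at most $\phi$ by the choice of $s_0$. □

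*Proof of Lemma 2.2.* The adversary offers all vectors $k^{-1/2}\sum_i\pm u_i$, where $(u_i)$ is an orthonormal eigenbasis of the current $A$. By the matrix determinant lemma, a pick of weight $s$ applies $1-\frac sk\partial_x$ to the characteristic polynomial. After $t$ rounds this polynomial is

$$\prod_{i=1}^t\Big(1-\frac{s_i}k\partial_x\Big)x^k .$$

It is homogeneous in $(x,s_1,\dots,s_t)$. It is real-rooted in $x$ for all real $s_i$, since the computation did not use their signs. It is therefore hyperbolic in the direction $x$. By Gårding's theorem [Går59], its largest root is convex in $(s_i)$ and its smallest root is concave. By symmetry, replacing every $s_i$ by the mean $\mathrm{Tr}A/t$ does not increase the spread.

After this replacement, the roots are $\mathrm{Tr}A/(kt)$ times those of $(1-\partial_x)^tx^k$, a multiple of the Laguerre polynomial $L_k^{(t-k)}$. By the three-term recurrence, the Laguerre roots are the eigenvalues of a symmetric tridiagonal matrix with off-diagonal entries $\sqrt{j(j+t-k)}$ for $1\le j<k$.

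Let $m=\lceil\sqrt k\rceil$. Consider the constant and the alternating unit vectors supported on the last $m$ coordinates. Their Rayleigh quotients differ by at least $4(1-1/m)(1-m/k)\sqrt{kt}$, which proves the lemma. □

## B Proof of Lemma 3.1

Let $\mu=zX_if_i/\beta$ and $X'=X+\mu(\mathbf e_i-X)$. Then $|\mu|\le\eta X_i$, so $|X'_j-X_j|\le\eta X_j$ for every $j$, and $X'\in\Delta_N$. Testing with $X'$ gives

$$\Psi(x+z\mathbf e_i,\beta-b)\ge\big[\langle x,X'\rangle+\beta R(X')\big]+zX'_i-bR(X').$$

We bound the three terms in order. For $u$ between $X_j$ and $X'_j$ we have $uf(u)\ge(1-\eta)X_jf_j$, because $uf(u)$ is nondecreasing and $f$ is decreasing. The linear term in the Taylor expansion of the bracket vanishes by (3.2). Hence the bracket falls short of $\Psi(x,\beta)$ by at most

$$\frac{\beta\mu^2}{2(1-\eta)}\Big(\frac1{X_if_i}+\sum_{j\ne i}\frac{X_j}{f_j}\Big)\le\frac{z^2X_i}{2\beta}\cdot\frac{f_i+X_if_i^2}{1-\eta}\le\frac{z^2X_i}{2\beta}\,(f_i+2\eta M+4),$$

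where the last step uses (3.1) and $\eta\le1/2$. Next, since $X_if_i\le1$,

$$zX'_i=zX_i+z\mu(1-X_i)\ge zX_i+\frac{z^2X_i}{2\beta}(2f_i-2).$$

Finally, concavity and (3.1) give $R(X')\le R(X)+\mu(f_i-\bar f)\le\bar f+1+\eta M$. The three bounds together prove the lemma. □

## C Proof of Lemma 6.3

For $y\in[0,1]$ put $h_V(y)=v^\top V^yv$. Jensen's inequality gives $0\le h_V(y)\le\bar a^{\,y}$. In the Dyson expansion of $\mathrm{Tr}\,e^{\ln V+zvv^\top}$, the coefficient of $z^k$ for $k\ge1$ is

$$\int_{y_0+\dots+y_k=1}h_V(y_0+y_k)\,h_V(y_1)\cdots h_V(y_{k-1}),$$

where the simplex of integration has volume $1/k!$. This coefficient lies in $[0,\bar a/k!]$. For $k=1$ it equals $v^\top Vv$. For $k=2$ it equals $Q_V/2$, where

$$Q_V=\int_0^1h_V(y)\,h_V(1-y)\,dy\le\bar a .$$

This proves the trace bound.

Order the common eigenbasis so that the eigenvalues of $X$ increase and those of $Y$ decrease. On the first $\lceil n/2\rceil$ basis vectors, the eigenvalues of $X$ are at most $2/n$. On the remaining vectors, the eigenvalues of $Y$ are at most $2/n$.

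Let $p$ be the squared mass of $v$ on the remaining vectors, and let $\xi=2/(n\bar a)<1$. Hölder's inequality gives $h_X(y)\le\bar a^{\,y}(p^{1-y}+\xi^y)$. Therefore

$$Q_X\le\bar a\int_0^1\big(p+\xi^y+\xi^{1-y}+\xi\big)\,dy\le\bar a\Big(p+\frac3{\ln(1/\xi)}\Big).$$

The same bound holds for $Q_Y$ with $1-p$ in place of $p$. Adding the two completes the proof. □
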